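# ON SINGLY EXPONENTIAL DEGREE BOUNDS FOR POLYNOMIAL OPTIMIZATION, THE POSITIVSTELLENSATZ AND HILBERT'S 17TH PROBLEM

Claude

*Autonomous unpublished manuscript*

Grzegórski and Popławska [8], extending Morrison [13], reduced constrained minimization to the repeated minimization of a sum of squares containing squared slack variables and a lower estimate $M$ of the optimal value. Under a continuity assumption their estimates reach that value in the limit. We ask how complicated a finite proof of such an estimate must be when the data are polynomials. For $n$ real variables, $s$ constraints and degrees at most $d\geqslant2$, we show that every true lower estimate, the optimal value included, is proved by a polynomial identity of degree at most
$$(sd)^{Cn^{10}},$$
where $C$ is an absolute constant. No compactness or regularity is assumed, and the bound does not depend on the coefficients. We obtain it by proving the same bound for the Positivstellensatz. We also obtain the bound $d^{Cn^9}$ in Hilbert's 17th problem.

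The existence of these identities is due to Artin [2], Krivine [9] and Stengle [15]. The best general degree bounds known to us, by Lombardi, Perrucci and Roy [11], are towers of five exponentials. For Hilbert's problem their bound is $2^{2^{2^{d^{4^n}}}}$. Grigoriev and Vorobjov [7] showed that the Positivstellensatz requires degrees exponential in $n$, so there the one remaining exponential cannot be removed. Bounds such as Reznick's [14] require positive definiteness and depend on the coefficients. Ahmadi and Hall [1] used a form close to the function of [8] to build convergent hierarchies for compact feasible sets; for non-compact sets see [12].

We first prove positivity by a short computation with the relations of the Witt ring, and convert it into an identity only at the end. These relations and the transfer of quadratic forms are classical [10]. Lemma 2 is a quantitative version of the Tsen–Lang proof of Bröcker's theorem ([4], Chapter 6). Hermite's form, generalized Taylor formulas and the gluing of cases are also used in [11]. The deformations in Section 5 come from the critical point method [3].

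**1.** Let $f,g_1,\ldots,g_s\in\mathbb R[x_1,\ldots,x_n]$ have degrees at most $d$, where $n,s\geqslant1$ and $d\geqslant2$. An equality constraint counts as two opposite inequalities.

PROBLEM 1 (the constrained infimum). Find
$$f^*=\inf\{f(x): g_1(x)\geqslant0,\ldots,g_s(x)\geqslant0\}\in[-\infty,+\infty].$$

PROBLEM 2 (the unconstrained certificate). Let
$$F(x,l,M)=\big(f(x)-M+l_0^2\big)^2+\sum_{i=1}^s\big(g_i(x)-l_i^2\big)^2.$$
Given $M$ and $r$, find sums of squares $p,q$ of polynomials in $(x,l)$, with $\deg p,\deg q\leqslant r$, such that $qF=1+p$.

This is a semidefinite feasibility problem. Let $M_r$ be the supremum of those $M$ for which it is solvable. A solution shows that $F$ has no real zero, so $M_r\leqslant f^*$.

For a tuple $a=(a_1,a_2,\ldots)$ we write $a_S=\prod_{i\in S}a_i$. The constants $C$ and those implied by $O(\cdot)$ are absolute.

**2.** Let $R$ be a real closed field and $K$ a field of rational functions over $R$ in $\nu\leqslant n$ variables. An element $a$ algebraic over $K$ has *degree at most* $e$ if it is a root of some $y^k+c_1y^{k-1}+\dots+c_k$, where the $c_i$ are polynomials with $\deg c_i\leqslant ie$. Equivalently, $a$ is integral over the polynomial ring and $|a|\leqslant2^e$ for every extension of the non-archimedean absolute value $2^{\deg}$. Hence the usual bounds for degrees of sums and products hold. Conjugates and traces do not increase the degree, and in $K$ the word has its usual meaning.

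A finite extension $L$ of $K$ is *admissible* if it is generated by elements of degree at most $1$. A rational combination $\theta$ of the generators is then a primitive element of degree at most $1$. Let $k=[L:K]$, and let $L_e$ be the $R$-space of elements of degree at most $e$. For $e\geqslant k$,
$$k\binom{e-k+\nu}{\nu}\leqslant\dim L_e\leqslant k\binom{e+k+\nu}{\nu}.\tag{1}$$
For the first inequality take polynomial combinations of $1,\theta,\ldots,\theta^{k-1}$. For the second use the injective map $a\mapsto(\operatorname{Tr}a\theta^j)_{0\leqslant j<k}$. All finite extensions of $K$ below are admissible.

A *formal sum* over $L$ is a finite rational combination of symbols $\langle a\rangle$, where $a\in L$ is integral and non-zero. We multiply by the rule $\langle a\rangle\langle b\rangle=\langle ab\rangle$ and write $1=\langle1\rangle$. The *size* of a formal sum is the maximum of the number of its terms and their degrees. The *relations* are the formal sums
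$$\langle ab^2\rangle-\langle a\rangle,\qquad\langle a\rangle+\langle-a\rangle,\qquad\langle a\rangle+\langle b\rangle-\langle a+b\rangle-\langle ab(a+b)\rangle,\tag{2}$$
the last for $a+b\ne0$. They vanish when each symbol is replaced by the sign of its argument in an ordering. The degree of a relation is the largest degree of its parameters $a,b$.

We write $\xi\equiv\zeta$ *at cost* $c\geqslant1$ if $\xi-\zeta$ is a rational combination of at most $c$ relations of degree at most $c$. The following rules will be used throughout.

- Costs add when congruences are added or chained.
- Multiplying a congruence of cost $c$ by a sum of $z$ symbols of degree at most $e$ gives one using at most $2zc$ relations of degree $O(c+e)$.
- Congruences and their costs are preserved by $K$-embeddings and by adjoining a variable.

For a tuple of non-zero integral elements put
$$\varepsilon(a_1,\ldots,a_p)=\prod_{i=1}^p\frac{1+\langle a_i\rangle}{2}=2^{-p}\sum_S\langle a_S\rangle.$$
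This plays the part of the indicator of the set where all $a_i$ are positive. The first relation gives, at a cost polynomial in $2^p$ and the degrees,
$$\varepsilon(a)\langle a_Sb^2\rangle\equiv\varepsilon(a),\qquad\varepsilon(a)^2\equiv\varepsilon(a).\tag{3}$$

LEMMA 1. *Let $\xi\langle t_j\rangle\equiv\xi$ for $j=1,\ldots,r$, where $r\geqslant1$, and let $t=\sum t_j$. Let $Q\geqslant2$ bound these costs, $r$, the size of $\xi$ and the degrees of the $t_j$. Then, at cost $Q^{O(1)}$, we have $\xi\equiv0$ if $t=0$, and $\xi\langle t\rangle\equiv\xi$ if $t\ne0$.*

Proof. Let $t=0$. Passing to a minimal vanishing subsum, we may assume that no proper non-empty subsum vanishes. If $\xi\langle a\rangle\equiv\xi\equiv\xi\langle b\rangle$ and $a+b\neq0$, the third relation gives
$$2\xi\equiv\xi\langle a+b\rangle+\xi\langle a\rangle\langle b\rangle\langle a+b\rangle\equiv2\xi\langle a+b\rangle.$$
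For subsums $a,b$ this step changes a cost $c$ into $O(c+Q)$. Adding $t_1,\ldots,t_{r-1}$ along a binary tree of depth $O(\log r)$, we get $\xi\langle-t_r\rangle\equiv\xi$ at cost $Q^{O(1)}$. The second relation now gives $2\xi\equiv0$.

If $t\neq0$, we apply the first case to $\xi(1-\langle t\rangle)$ and the terms $t_1,\ldots,t_r,-t$, q.e.d.

**3.** We show that one can distinguish cases according to the signs of many elements at a polynomial cost.

LEMMA 2. *Let $a',a''$ be tuples of at most $2n$ non-zero elements of $L_e$, where $e\geqslant[L:K]$. There is a tuple $h$ of at most $2n$ non-zero elements of degree at most $2^{O(n^2)}e$ such that $\varepsilon(a')\varepsilon(a'')\equiv\varepsilon(h)$ at cost $2^{O(n^2)}e^{O(1)}$.*

Proof. The left side is $\varepsilon(a)$ for the concatenated tuple $a$. It suffices to shorten a tuple of length $p$, $2n<p\leqslant4n$, with new degrees $O(pe)$ and at cost $(2^pe)^{O(1)}$, since this has to be done at most $2n$ times.

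Let $k=[L:K]$ and $e'=pe+4k$. The form $\varphi(u)=\sum_Sa_Su_S^2$ defines a homogeneous quadratic map of $R$-spaces
$$(L_{e'})^{2^p}\to L_{2e'+pe}.$$
As $2e'+pe+k=3(e'-k)$ and $2^p>3^n$, the source has larger dimension by (1). So the map has a non-trivial zero $u+v\sqrt{-1}$ after extending scalars to $R(\sqrt{-1})$. This means that $\varphi(u)=\varphi(v)$ and that $u,v$ are orthogonal for $\varphi$. Put $c=\varphi(u)$.

If $c=0$, then (3) and Lemma 1 give $\varepsilon(a)\equiv0\equiv\varepsilon(-1)$. If $c\neq0$, Lagrange's identity gives
$$c^2=\sum_{\{S,T\},\,S\ne T}a_Sa_T(u_Sv_T-u_Tv_S)^2=\sum_{i=1}^pa_it_i.$$
Here the terms are grouped by the largest element $i$ of the symmetric difference of $S$ and $T$. Thus $t_i$ is a sum of at most $4^p$ terms $a_Uw^2$, with $U\subset\{1,\ldots,i-1\}$ and $w$ of degree $O(pe)$. If $t_i\ne0$, Lemma 1 yields
$$\varepsilon(a_1,\ldots,a_{i-1})\langle t_i\rangle\equiv\varepsilon(a_1,\ldots,a_{i-1}).$$
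Working from $i=p$ downwards, we may therefore replace $a_i$ by $a_it_i$ whenever $t_i\ne0$.

The new entries have sum $c^2$. We add them successively by the rule $\varepsilon(b,b')\equiv\varepsilon(b+b',bb')$, which is the third relation. If $b+b'=0$ at some step, the whole product is congruent to $0\equiv\varepsilon(-1)$. Otherwise we arrive at an entry $c^2$, which can be deleted, q.e.d.

Let $a_1,\ldots,a_m\in L$, and let $N$ be the dimension of the $R$-span of all products $a_S$. A vector $\sigma\in\{\pm1\}^j$, $j\leqslant m$, is *excluded* if
$$\sum_{S\subset\{1,\ldots,j\}}c_S\,\sigma_Sa_S=0\tag{4}$$
for some non-negative $c_S\in R$, not all zero. By Carathéodory's theorem, at most $N+1$ terms are needed.

LEMMA 3. *For each $j$, at most $N^2$ vectors of length $j$ are not excluded.*

Proof. We use Forster's theorem [5]: a real matrix whose entries have the signs of a $p\times q$ matrix $H$ with entries $\pm1$ has rank at least $\sqrt{pq}/\|H\|$, the norm being spectral. By Tarski's principle this also holds over $R$.

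Suppose that $p\geqslant1$ vectors $\sigma$ are not excluded. For each of them, Gordan's alternative gives a linear functional $\lambda_\sigma$ with $\sigma_S\lambda_\sigma(a_S)>0$ for all $S$. The matrix $(\lambda_\sigma(a_S))$ has rank at most $N$. Its sign matrix $(\sigma_S)$ has $p$ orthogonal rows with $2^j$ entries, so its norm is $2^{j/2}$. Hence $N\geqslant\sqrt p$, q.e.d.

LEMMA 4. *Let $a_1,\ldots,a_m\in L$ be non-zero and integral, and let $Q\geqslant2$ bound $m$, $[L:K]$ and their degrees. There are a set $\Omega\subset\{\pm1\}^m$ and formal sums $\pi_\sigma$, $\sigma\in\Omega$, such that*
$$1\equiv\sum_{\sigma\in\Omega}\pi_\sigma,\qquad\pi_\sigma^2\equiv\pi_\sigma,\qquad\pi_\sigma\langle\sigma_ia_i\rangle\equiv\pi_\sigma\quad(1\leqslant i\leqslant m).$$
*The number of these sums, their sizes and the costs are at most $Q^{O(n^2)}$.*

Proof. A *block* is an interval of indices of the form $(2^kb,2^k(b+1)]$. Given signs on a block $I$, we define $\varepsilon_I$ recursively. For $I=\{i\}$ it is $\varepsilon(\sigma_ia_i)$. If $I$ has halves $I',I''$, Lemma 2 supplies $\varepsilon_I\equiv\varepsilon_{I'}\varepsilon_{I''}$. There are $O(\log Q)$ levels, so all degrees, and the cost of each of these congruences, are at most $Q^{O(n^2)}$.

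For $\sigma\in\{\pm1\}^j$, split $\{1,\ldots,j\}$ into blocks according to the binary expansion of $j$, and let $\pi_\sigma$ be the product of the corresponding $\varepsilon_I$. For $j=0$ put $\pi_\sigma=1$. A product of $O(\log Q)$ factors $\varepsilon_I$ has only $Q^{O(n)}$ terms. Hence the following congruences have cost $Q^{O(n^2)}$.

(a) $\pi_\sigma^2\equiv\pi_\sigma$, by (3).

(b) $\pi_\sigma\langle\sigma_ia_i\rangle\equiv\pi_\sigma$ for $i\leqslant j$. Indeed, halving the block containing $i$ at most $O(\log Q)$ times exposes the factor $\varepsilon(\sigma_ia_i)$.

(c) $\pi_\sigma\equiv\pi_{(\sigma,1)}+\pi_{(\sigma,-1)}$ for $j<m$. Indeed, joining $O(\log Q)$ pairs of blocks turns $\pi_\sigma\varepsilon(\pm a_{j+1})$ into $\pi_{(\sigma,\pm1)}$, and $\varepsilon(a)+\varepsilon(-a)\equiv1$.

(d) $\pi_\sigma\equiv0$ if $\sigma$ is excluded. Indeed, the coefficients in (4) are squares, so (b) allows us to apply Lemma 1 to that sum. It has at most $N+1$ terms, and $N\leqslant Q^{O(n)}$ by (1).

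Starting from the empty vector, we split every non-excluded vector by (c) and remove every excluded one by (d). By Lemma 3 this takes $O(mN^2)$ steps. The vectors of length $m$ that remain form $\Omega$, q.e.d.

**4.** Let $\beta$ be a non-degenerate symmetric bilinear form on a $k$-dimensional space over $L$. A basis $u$ is *regular* if the Gram determinants $\Delta_i$ of $u_1,\ldots,u_i$ are all non-zero. Generic rational combinations of any basis form a regular basis. When the Gram matrix has integral entries, we put
$$[u]=\sum_{i=1}^k\langle\Delta_{i-1}\Delta_i\rangle,\qquad\Delta_0=1.$$
By $O(k)$ relations of the first kind, $[u]$ is additive under concatenation of bases of orthogonal summands, and is multiplied by $\langle c\rangle$ when $\beta$ is multiplied by an integral $c\ne0$.

LEMMA 5. *Let $u$ be a regular basis. Assume that $\beta$ has values of degree at most $e$ on all pairs of the vectors $u_i,w_j$ below.*

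(a) *If $w$ is another regular basis, then $[u]\equiv[w]$.*

(b) *If $k=2m$ and $w_1,\ldots,w_m$ are independent with all $\beta(w_i,w_j)=0$, then $[u]\equiv0$.*

*In each case $O(k^2)$ relations of degree $O(ke)$ suffice.*

Proof. (a) Let $v_1,\ldots,v_k$ be generic rational combinations of the $u_i$. Let $\Delta_{ij}$ be the Gram determinant of $w_1,\ldots,w_i,v_1,\ldots,v_j$. It is non-zero for $i+j\leqslant k$, because it does not vanish identically as a polynomial in the $v$'s. To a monotone lattice path from $(0,0)$ to the line $i+j=k$ we assign the sum of $\langle\Delta\Delta'\rangle$ over its edges, where $\Delta,\Delta'$ belong to the endpoints. The two axes give $[w]$ and $[v]$.

Write $A,B,B',E$ for $\Delta_{ij},\Delta_{i+1,j},\Delta_{i,j+1},\Delta_{i+1,j+1}$. Sylvester's identity says that $BB'=AE+H^2$, where $H$ is another minor. For $i+j\leqslant k-2$ we get
$$\langle AB\rangle+\langle BE\rangle\equiv\langle AB'\rangle+\langle B'E\rangle.$$
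If $H\ne0$, this follows from the third relation with $a=ABH^2$, $b=A^2BE$, after removing squares. If $H=0$, removing squares is enough. For $i+j=k-1$ we have $E=0$, so $BB'=H^2$ and $\langle AB\rangle\equiv\langle AB'\rangle$.

These moves, $O(k^2)$ in number, carry one axis to the other. Thus $[w]\equiv[v]$, and in the same way $[u]\equiv[v]$.

(b) For generic $v_i$ the basis $v_1,w_1,\ldots,v_m,w_m$ is regular, and
$$\Delta_{2i}=(-1)^i\det\big(\beta(v_a,w_b)\big)_{a,b\leqslant i}^2.$$
So its symbols cancel in consecutive pairs, and (a) applies, q.e.d.

Let $L\subset E=K(\theta)$, with $\deg\theta\leqslant1$. For each symbol $\langle a\rangle$ over $E$, choose a regular basis $u$ for the form $(b,b')\mapsto\operatorname{Tr}_{E/L}(abb')$, made of rational combinations of $1,\theta,\ldots,\theta^{[E:L]-1}$. Put $\operatorname{tr}_{E/L}\langle a\rangle=[u]$ and extend linearly. For $E=L$ we take the identity map.

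LEMMA 6. *Let $[E:K]\leqslant D$.*

(a) *If $\xi\equiv0$ over $E$ at cost $c$, then $\operatorname{tr}_{E/L}\xi\equiv0$ over $L$ at cost $O(D^2c)$.*

(b) *If $\zeta$ is a formal sum over $L$, then $\operatorname{tr}_{E/L}(\zeta\xi)\equiv\zeta\operatorname{tr}_{E/L}\xi$.*

(c) *Let $L\subset L'$, and let $E\otimes_LL'$ be the product of fields $E_i$, with natural embeddings $\iota_i:E\to E_i$. Then $\operatorname{tr}_{E/L}\xi\equiv\sum_i\operatorname{tr}_{E_i/L'}\iota_i\xi$ over $L'$.*

*The size of $\operatorname{tr}_{E/L}\xi$ and the costs in* (b), (c) *are polynomial in $D$ and the sizes of $\xi,\zeta$.*

Proof. For single symbols, (b) and (c) compare two regular bases of one form, so they follow from Lemma 5(a).

For (a) we examine the three relations. The Gram matrix of $u$ for the form attached to $ab^2$ is that of $bu$ for the form attached to $a$. The second relation follows by scaling the form by $-1$. For the third, consider $E\oplus E$ with the orthogonal sum of the forms attached to $a$ and $b$. It is also the orthogonal sum of the subspaces $\{(v,v)\}$ and $\{(bv,-av)\}$, which carry the forms attached to $a+b$ and $ab(a+b)$.

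By Lemma 5(a), the image of each relation of degree at most $c$ is thus a combination of $O(D^2)$ relations of degree $O(D(c+D))$, q.e.d.

In an ordering, $\operatorname{tr}_{E/L}1$ counts real roots and so is non-negative. The next lemma reproduces this fact at a small cost. It is essential that its bound is linear in $c$.

LEMMA 7. *Let $E_1,\ldots,E_p$ be extensions of $L$. Let $D\geqslant2$ bound $p$, $[L:K]$ and all $[E_i:K]$. If*
$$1+\sum_i\operatorname{tr}_{E_i/L}1\equiv0$$
*at cost $c$, then $1\equiv0$ over $L$ at cost $D^{O(n^4)}c$.*

Proof. Fix one of the fields, $E=K(\theta)$ with $\deg\theta\leqslant1$. Let $P$ be the minimal polynomial of $\theta$ over $L$, and let $k=[E:L]$. The elements $P^{(i)}(\theta)$, $1\leqslant i\leqslant k$, are non-zero and have degree at most $k$. Apply Lemma 4 to them and put $u_\sigma=\operatorname{tr}_{E/L}\pi_\sigma$. We claim that, at cost $D^{O(n^2)}$,
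$$\operatorname{tr}_{E/L}1\equiv\sum_\sigma u_\sigma,\qquad u_\sigma^2\equiv u_\sigma.\tag{5}$$
The first congruence follows from Lemma 6(a).

For the second, note that $E\otimes_LE$ is the product of $E$ and of fields $E'=E(\theta')$, where $\theta'\neq\theta$ is a root of $P$. Let $\pi'_\sigma$ be the image of $\pi_\sigma$ under $\theta\mapsto\theta'$, and let $w=\theta'-\theta$. For a polynomial $\omega_i$ with rational coefficients put
$$I_i=w^i\int_0^1\omega_i(t)P^{(i)}(\theta+tw)\,dt,\qquad c_i=\int_0^1\omega_i.$$
Formal integration by parts gives
$$I_i=c_iw^iP^{(i)}(\theta_i)+I_{i+1}$$
in two ways. We may take $\theta_i=\theta$ and $\omega_{i+1}(t)=\int_t^1\omega_i$, or $\theta_i=\theta'$ and $\omega_{i+1}(t)=-\int_0^t\omega_i$.

Start with $\omega_1=\pm1$, so that $I_1=\pm(P(\theta')-P(\theta))=0$. Each $\omega_i$ then has constant sign on $(0,1)$, and these signs can be prescribed at will. Since $I_{k+1}=0$, for each $\kappa=\pm1$ we obtain an identity
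$$\sum_{i=1}^k|c_i|\,(\kappa w)^i\,\sigma_iP^{(i)}(\theta_i)=0,\qquad c_i\ne0.$$
Lemma 1 applies to this sum and to $\xi=\pi_\sigma\pi'_\sigma\varepsilon(\kappa w)$. Adding the results for the two values of $\kappa$, we get $\pi_\sigma\pi_\sigma'\equiv0$ over $E'$. By Lemma 6, over $E$ we therefore have
$$\pi_\sigma u_\sigma\equiv\pi_\sigma^2+\sum_{E'}\operatorname{tr}_{E'/E}(\pi_\sigma\pi'_\sigma)\equiv\pi_\sigma.$$
Applying $\operatorname{tr}_{E/L}$ and Lemma 6(a), (b) completes the proof of (5).

Now let $u$ run through the sums $u_\sigma$ obtained from all the fields $E_i$. Their number and sizes are at most $D^{O(n^2)}$. Apply Lemma 4 over $L$ to all the elements occurring in them. This gives $1\equiv\sum_\tau\varpi_\tau$ and
$$\varpi_\tau u\equiv u(\tau)\varpi_\tau,$$
where the rational number $u(\tau)$ is obtained by substituting the signs $\tau$ for the symbols. The number of the $\varpi_\tau$, their sizes and the costs are at most $D^{O(n^4)}$.

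If some $u(\tau)$ is neither $0$ nor $1$, then $u^2\equiv u$ gives $\varpi_\tau\equiv0$. Otherwise we multiply the hypothesis by $\varpi_\tau$ and obtain
$$\Big(1+\sum_uu(\tau)\Big)\varpi_\tau\equiv0,$$
where the coefficient is positive. So every $\varpi_\tau\equiv0$ at cost $D^{O(n^4)}c$, and summation gives $1\equiv0$, q.e.d.

**5.** We now lower the number of free variables one at a time.

Let $R'$ be the real closed field of Puiseux series over $R$ in a positive infinitesimal $\eta$. For a non-zero polynomial $a$ over $R'$, let $\bar a$ be the coefficient of the lowest power of $\eta$ in $a$. It is a polynomial over $R$, and $a\mapsto\bar a$ is multiplicative.

*The substitution $\langle a\rangle\mapsto\langle\bar a\rangle$ carries congruences over a rational function field to congruences, and multiplies the cost by $O(1)$.* Only the third relation needs checking. If $a,b$ have different orders in $\eta$, it becomes a relation of the first kind, up to sign. If the orders agree and $\bar a+\bar b\ne0$, it remains of the third kind. Otherwise, with $c=a+b$, it becomes
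$$\langle\bar a\rangle+\langle-\bar a\rangle-\langle\bar c\rangle-\langle-\bar a^2\bar c\rangle,$$
a combination of three relations.

Polynomials $P_1,\ldots,P_j\in R[z_1,\ldots,z_m]$, where $j\geqslant1$ and $m-n\leqslant j\leqslant m$, form a *system of length* $j$ if:

(i) $P_i$ is $z_i^{d_i}$ plus terms of lower total degree, and $d_i\geqslant2$;

(ii) their Jacobian matrix has rank $j$ at each common zero over $R(\sqrt{-1})$;

(iii) they have no common zero in $R^m$.

Put
$$K_j=R(z_{j+1},\ldots,z_m),\qquad\mathcal A_j=K_j[z_1,\ldots,z_j]/(P_1,\ldots,P_j).$$
By (i), the monomials with exponents $\alpha_i<d_i$ form a basis of $\mathcal A_j$, and the classes of the $z_i$ are integral. By (ii), $\mathcal A_j$ is reduced, so it is a product of fields.

These fields are admissible. Indeed, suppose that $\max_i|z_i|>2$ for an extension of $2^{\deg}$. The maximum is attained at some $i\leqslant j$, and then $z_i^{d_i}$ strictly dominates all other terms of $P_i$, which is impossible.

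We put $\tau_j=\sum_L\operatorname{tr}_{L/K_j}1$, the sum being over the factors $L$ of $\mathcal A_j$.

ALGORITHM. Let a system of length $j<m$ be given.

1. Put $\delta=\sum_{i\leqslant j}(d_i-1)$ and $J=\det(\partial P_a/\partial z_b)_{a,b\leqslant j}$. Thus $\deg J\leqslant\delta$.

2. Replace $R$ by $R'$, and adjoin the polynomial
$$P_{j+1}=z_{j+1}^{\delta+1}+J/\eta+\gamma,$$
where $\gamma\in\mathbb Q$ is chosen so that (ii) holds.

3. Repeat until the length is $m$.

A polynomial has finitely many critical values on a smooth variety, so $\gamma$ exists. Condition (iii) persists by Tarski's principle. Each step doubles $\delta$. For the completed system we put $D=\prod_{i=1}^m(d_i+1)$.

LEMMA 8. *For a system of length $j<m$ we have $\tau_j\equiv0$ over $K_j$ at cost $D^{O(n^5)}$.*

Proof. We show by downward induction that $1\equiv0$ over every factor of $\mathcal A_j$, at some cost $c_j$. By (iii), every factor of $\mathcal A_m$ contains $\sqrt{-1}$, so we may take $c_m=2$.

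Let $j<m$, and rename the variable $z_{j+1}$ of $K_j$ as $t$. Put $K'=R'(t,z_{j+2},\ldots,z_m)$ and
$$\mathcal B=K'[z_1,\ldots,z_{j+1}]\big/\big(P_1,\ldots,P_j,\ (z_{j+1}-t)P_{j+1}\big).$$
The element $z_{j+1}-t$ is invertible in $\mathcal A_{j+1}\otimes K'$, because $t$ is transcendental over $K_{j+1}$. Hence $\mathcal B=\mathcal B_1\times\mathcal B_2$, where $\mathcal B_1=\mathcal A_j\otimes K'$, and $\mathcal B_2$ is the product of the fields $L(t)$ over the factors $L$ of $\mathcal A_{j+1}$. In particular $\mathcal B$ is reduced, and the Jacobian determinant $G$ of its $j+1$ equations is invertible in it. In $\mathcal B_1$ we have
$$\eta G=\eta JP_{j+1}=J^2+\eta J(t^{\delta+1}+\gamma).\tag{6}$$

We use the Euler–Jacobi formula ([6], Chapter 5). It says that if $k$ polynomials of degrees $e_1,\ldots,e_k$ in $k$ variables, over an algebraically closed field of characteristic zero, have exactly $\prod e_i$ common zeros, all simple, then $\sum u/G=0$ over these zeros whenever $\deg u<\sum(e_i-1)$. Here $G$ is their Jacobian determinant.

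In our case $\sum(e_i-1)=2\delta+1$. Exactly half of the basic monomials of $\mathcal B$ have degree at most $\delta$, by the symmetry $\alpha_i\mapsto e_i-1-\alpha_i$. Multiply these monomials by $\operatorname{Norm}(G)/G$. The resulting vectors have components of degree $D^{O(1)}$. They span a totally isotropic subspace of half the dimension for the form
$$\beta(a,b)=\operatorname{Tr}_{\mathcal B/K'}(\eta Gab).$$

Choose rational combinations $u$ of the basic monomials of $\mathcal A_j$ so that $Ju$ is a regular basis for the form $\operatorname{Tr}(ab)$. This is possible since $J$ is invertible in the reduced algebra $\mathcal A_j$. By (6), the Gram determinants of $u$ for $\beta$ on $\mathcal B_1$ are polynomials in $\eta$. Their constant terms are the Gram determinants of $Ju$ for $\operatorname{Tr}(ab)$. So $u$ is regular for $\beta$, and Lemma 5(b) gives
$$[u]+\sum_L\operatorname{tr}_{L(t)/K'}\langle\eta G\rangle\equiv0$$
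at cost $D^{O(1)}$.

By the inductive hypothesis, multiplied by $\langle\eta G\rangle$, and by Lemma 6(a), the sum over $L$ is congruent to $0$. Thus $[u]\equiv0$ at cost $D^{O(1)}c_{j+1}$. Passing to lowest coefficients in $\eta$ and using Lemma 5(a), we obtain
$$\tau_j\equiv[Ju]\equiv0\quad\text{over }K_j,\text{ at cost }D^{O(1)}c_{j+1}.\tag{7}$$

Finally, let $L$ be a factor of $\mathcal A_j$. One factor of $\mathcal A_j\otimes_{K_j}L$ is $L$ itself. There are at most $D$ others, $E_i$, and $[E_i:K_j]\leqslant D^2$. By Lemma 6(c) and (7),
$$1+\sum_i\operatorname{tr}_{E_i/L}1\equiv0\quad\text{over }L.$$
Lemma 7 lets us take $c_j\leqslant D^{O(n^4)}c_{j+1}$. There are at most $n$ steps, so (7) gives the assertion, q.e.d.

**6.** We pass from congruences to polynomial identities. In the following statements all given polynomials belong to $\mathbb R[x_1,\ldots,x_n]$ and have degree at most $d\geqslant2$.

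THEOREM 1. *Let $g_1,\ldots,g_s$ be non-zero, and suppose that they are nowhere simultaneously positive. Then there are sums of squares $q_S$, not all zero, such that*
$$\sum_{S\subset\{1,\ldots,s\}}q_Sg_S=0,\qquad\deg(q_Sg_S)\leqslant(sd)^{Cn^9}.$$

Proof. We may assume that the $g_i$ are distinct. Let $K=\mathbb R(x)$. Join the sums $\varepsilon(g_i)$ by Lemma 2 along a balanced binary tree. This gives fewer than $s$ congruences of the form
$$\varepsilon(a')\varepsilon(a'')\equiv\varepsilon(a).\tag{8}$$
At the root we have a tuple $h=(h_1,\ldots,h_p)$ with $1\leqslant p\leqslant2n$. All degrees and costs are at most $(sd)^{O(n^2)}$.

The $h_i$ are nowhere simultaneously positive. Otherwise they would be so at a point where none of the polynomials occurring in the derivations of (8) vanishes. Evaluating signs there would make all the $g_i$ positive.

*The slack variables.* Let $k$ be the least positive even number exceeding all $\deg h_i$. Over the Puiseux series field consider
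$$P_i=l_i^k-b_i,\qquad b_i=h_i(x)-\eta\gamma_i\qquad(i=1,\ldots,p),$$
with positive rational $\gamma_i$. By Sard's theorem, for generic $\gamma_i$ this is a system of length $p$ in the variables $(l,x)$. For it
$$D\leqslant(2^nk)^{O(n)}\leqslant(sd)^{O(n^3)}.$$

In its trace form, the monomials $l^\alpha$ and $l^{\alpha'}$ are orthogonal unless $\alpha+\alpha'=0$ modulo $k$. Those with all $\alpha_i\in\{0,k/2\}$ therefore span an orthogonal summand with diagonal entries $k^pb_S$. The remaining monomials fall into pairs. Taking one from each pair gives a totally isotropic subspace of half the dimension of their span.

By Lemma 5 we get $\tau_p\equiv2^p\varepsilon(b)$. Lemma 8 and passage to lowest coefficients now yield
$$\varepsilon(h)\equiv0\quad\text{over }K,\text{ at cost }(sd)^{O(n^8)}.\tag{9}$$

*The identity.* List without repetition the polynomials occurring in (8), in (9) and in their relations, together with $1$. Call them $a_1,\ldots,a_m$, beginning with $g_1,\ldots,g_s$. Their number and degrees are bounded by some $e\leqslant(sd)^{O(n^8)}$.

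A *refutation* of $\sigma\in\{\pm1\}^j$ of degree $r$ is a non-empty vanishing sum of terms $w^2\sigma_Sa_S$. Here $w$ is a non-zero polynomial, $S\subset\{1,\ldots,j\}$, and every term has degree at most $r$. An excluded vector has a refutation of degree $e^2$.

Every $\sigma\in\{\pm1\}^m$ beginning with $s$ plus signs has a refutation of degree $4e$. Suppose not, and write $\chi(a_i)=\sigma_i$. Then $\chi$ has the following two properties, since a violation of either is a refutation with two or three terms.

- If a product of at most four listed polynomials, repetitions allowed, equals $\pm w^2$, then the product of their signs is $\pm1$, respectively.
- If $a,b,a+b$ are listed and $\chi(a)=\chi(b)$, then $\chi(a+b)=\chi(a)$.

Hence the linear extension of $\chi$ annihilates all the relations used. It also respects the products in (8), and $\chi(1)=1$. As $\chi(\varepsilon(g_i))=1$ for all $i$, we get $\chi(\varepsilon(h))=1$ from (8). This contradicts (9).

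Next, suppose that $(\sigma,1)$ and $(\sigma,-1)$ have refutations of degrees $r$ and $r'$. Write them as
$$U+aV=0,\qquad U'-aV'=0,$$
where $a=a_{j+1}$ and $U,V,U',V'$ are sums of terms allowed for $\sigma$. If one of these four sums is empty, its partner is a refutation of $\sigma$. Otherwise
$$UV'+U'V=0$$
is one, after repeated factors are moved into the squares. So $\sigma$ has a refutation of degree $r+r'$.

Starting from the vector of $s$ plus signs, branch until a vector is excluded or has length $m$. By Lemma 3, with $N\leqslant(e^2+1)^n$, this tree has at most $eN^2+1$ leaves. Its root therefore has a refutation of degree
$$4e^2(eN^2+1)\leqslant(sd)^{O(n^9)}.$$
Collecting the terms with the same $S$ gives the required identity, q.e.d.

THEOREM 2 (Hilbert's 17th problem). *If $f\geqslant0$ on $\mathbb R^n$, then $qf=p$ for some sums of squares $p$ and $q\neq0$ of degree at most $d^{Cn^9}$.*

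Proof. We may assume that $f\ne0$. Theorem 1 with $s=1$ and $g_1=-f$ gives $p-qf=0$, where $p,q$ are not both zero. Hence $q\ne0$, q.e.d.

In particular, $f=pq/q^2$ is a sum of squares of rational functions whose degrees obey a bound of the same form.

THEOREM 3 (the Positivstellensatz). *Suppose that no point satisfies $g_1\geqslant0,\ldots,g_s\geqslant0$ and $h\ne0$. Then there are an integer $k\geqslant1$ and sums of squares $q_S$ such that*
$$h^{2k}+\sum_Sq_Sg_S=0.$$
*Here $k$ and the degrees of all the terms are at most $(sd)^{Cn^{10}}$.*

Proof. First let $h=1$. Put $\rho=1+\sum x_i^2$ and
$$\mu(t)=\min_{\rho(x)\leqslant t}\ \max_i\,(-g_i(x)),\qquad t\geqslant1.$$
This function is positive and non-increasing. Its epigraph is defined by a formula with one block of $n$ existential quantifiers. By [3], Theorem 14.16, it is also defined without quantifiers by finitely many non-zero polynomials $Q(t,y)$ of degree at most $\ell$, where $1\leqslant\ell\leqslant d^{O(n)}$.

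At every point of the graph of $\mu$ one of these polynomials vanishes. Dividing them by powers of $y$, we may assume that $Q(t,0)$ is not identically zero. For large $t$, the values $|Q(t,0)|$ are bounded away from zero, while $|Q(t,\mu(t))-Q(t,0)|$ is at most a constant times $\mu(t)t^\ell$. Hence $\mu(t)\geqslant ct^{-\ell}$ for some $c>0$ and all $t\geqslant1$.

It follows that the non-zero polynomials
$$G_i=1+\rho^\ell g_i/c$$
are nowhere simultaneously positive. Their degrees are at most $e=2\ell+d$. Theorem 1 gives
$$\sum_Sq_SG_S=0\tag{10}$$
with degrees at most $r\leqslant(sd)^{O(n^{10})}$. Let $w^2\ne0$ be one of the squares in some $q_{S_0}$, and let $j=\deg w$. Choose $v\in\mathbb R^n$ at which the leading form of $w$ does not vanish. For real $t$ put
$$y_t=x+tv\rho^{-e}.$$
Let $\mathcal T$ be the set of combinations of the $g_S$ whose coefficients are sums of squares in $\mathbb R[x,1/\rho]$.

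The difference $G_i(y_t)-G_i(x)$ is a linear combination of the functions $b=x^\alpha\rho^{-ea}$, with $|\alpha|\leqslant e$ and $1\leqslant a\leqslant e$. Its coefficients tend to zero with $t$. Each $1\pm b$ is a sum of squares, because
$$2(1\pm b)=(1\pm b)^2+(1-b^2)$$
and $\rho^{2ea}-x^{2\alpha}$ is a sum of squares. Therefore $G_i(y_t)\in\frac12+\mathcal T$ for small $t$. Substituting $y_t$ in (10), we obtain
$$-w(y_t)^2\in\mathcal T.$$

As a polynomial in $t$, $w(y_t)$ has degree $j$, and its leading coefficient is a non-zero constant times $\rho^{-ej}$. So for distinct small $t_0,\ldots,t_j$ there are real $\lambda_i$ with $\sum\lambda_iw(y_{t_i})=\rho^{-ej}$. By Lagrange's identity,
$$\Big(\sum\lambda_i^2\Big)\Big(\sum w(y_{t_i})^2\Big)-\rho^{-2ej}$$
is a sum of squares. Hence $-\rho^{-2ej}\in\mathcal T$.

All numerators and powers of $\rho$ used here have degrees polynomial in $e$ and $r$. Multiplying by an even power of $\rho$, we get a polynomial identity $\rho^{2a}+\sum q_S'g_S=0$ of degree $(sd)^{O(n^{10})}$. Since $\rho^{2a}-1$ is a sum of squares, this settles the case $h=1$.

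For a general non-zero $h$, add a variable $z$ and the two inequalities $\pm(zh-1)\geqslant0$, and apply the case just proved. Then substitute $z=1/h$ and clear denominators by an even power of $h$. The case $h=0$ is trivial, q.e.d.

Strict inequalities are covered by including their product in $h$, which multiplies $d$ by at most $s+1$. Once the degrees are fixed, Theorems 1–3 are first-order statements, so they hold over every real closed field.

THEOREM 4. *For every instance of Problem* 1 *the following hold.*

(a) *A real number $M$ satisfies $M\leqslant f^*$ if and only if*
$$\Big(\sum_Sq_Sg_S\Big)(f-M)=(f-M)^{2k}+\sum_Sp_Sg_S$$
*for some sums of squares $p_S,q_S$ and some $k\geqslant1$, with $k$ and all degrees at most $(sd)^{Cn^{10}}$.*

(b) *In Problem* 2 *we have $M_r=f^*$ for every $r\geqslant d^{C(n+s)^{10}}$.*

Proof. (a) The identity rules out feasible points with $f<M$. For the converse, apply Theorem 3 to $g_1,\ldots,g_s,M-f$ and $h=f-M$.

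(b) If $M<f^*$, then $F(\cdot,\cdot,M)$ has no real zero. Apply Theorem 3, with $h=1$, to the single inequality $-F\geqslant0$ of degree at most $2d$ in $n+s+1$ variables. It gives $1+p-qF=0$ with the stated degrees. Thus $M_r\geqslant f^*$, q.e.d.

These results concern degrees only. They give no bound on the coefficients of the identities, and they do not make Problem 2 practical at the order stated. The exponents $9$ and $10$ have not been optimized. We do not know whether exponential growth in $n$ is necessary in Theorem 2.

**References**

[1] A. A. Ahmadi and G. Hall, *On the construction of converging hierarchies for polynomial optimization based on certificates of global positivity*, arXiv:1709.09307.

[2] E. Artin, *Über die Zerlegung definiter Funktionen in Quadrate*, Abh. Math. Sem. Univ. Hamburg 5 (1927), p. 100–115.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, 2006.

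[4] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer, 1998.

[5] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. 65 (2002), p. 612–625.

[6] P. Griffiths and J. Harris, *Principles of algebraic geometry*, Wiley, 1978.

[7] D. Grigoriev and N. Vorobjov, *Complexity of Null- and Positivstellensatz proofs*, Ann. Pure Appl. Logic 113 (2002), p. 153–160.

[8] S. Grzegórski and H. Popławska, *On a method of optimization*, Zastosowania Matematyki 14 (1974), no. 3.

[9] J.-L. Krivine, *Anneaux préordonnés*, J. Analyse Math. 12 (1964), p. 307–326.

[10] T. Y. Lam, *Introduction to quadratic forms over fields*, Amer. Math. Soc., 2005.

[11] H. Lombardi, D. Perrucci and M.-F. Roy, *An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem*, Mem. Amer. Math. Soc. 263 (2020), no. 1277.

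[12] N. H. A. Mai, J.-B. Lasserre and V. Magron, *Positivity certificates and polynomial optimization on non-compact semialgebraic sets*, arXiv:1911.11428.

[13] D. D. Morrison, *Optimization by least squares*, SIAM J. Numer. Anal. 5 (1968), p. 83–88.

[14] B. Reznick, *Uniform denominators in Hilbert's seventeenth problem*, Math. Z. 220 (1995), p. 75–97.

[15] G. Stengle, *A Nullstellensatz and a Positivstellensatz in semialgebraic geometry*, Math. Ann. 207 (1974), p. 87–97.

**SUMMARY**

Consider the minimization of a real polynomial in $n$ variables under $s$ polynomial constraints, all degrees being at most $d\geqslant2$. Every true lower estimate of the optimal value has a sum-of-squares certificate, with multipliers, of degree at most $(sd)^{Cn^{10}}$. The same bound holds in the Krivine–Stengle Positivstellensatz, and degree $d^{Cn^9}$ suffices in Hilbert's 17th problem. The bounds are independent of the coefficients and require no compactness.
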